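\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\agents}{\mathcal{N}}
\newcommand{\App}{\mathrm{App}}
\newcommand{\cnt}{\#_{\prec}}

\begin{document}

\title{Few Approvers, Few Enviers:\\ What Approval Envy-Freeness Guarantees at Every Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An allocation is ($K$-approval envy)-free if, whenever an agent envies another, fewer than $K$ agents agree with her. Shams, Beynier, Bouveret and Maudet proved that for $K=2$ the existence of such an allocation implies that of an envy-free one, and that this fails for every larger $K$. We extend their result to all thresholds $K\ge2$ and to arbitrary utilities. The bundles of a ($K$-approval envy)-free allocation can be exchanged so that nobody is worse off and every agent is envied by at most $K-2$ others. A possibly different exchange leaves at least $\lceil n/(K-1)\rceil$ of the $n$ agents without any envy. Both bounds are optimal, and we determine the worst-case trade-off between them up to absolute constant factors. For house allocation with $n$ agents and $n$ houses, we (i) lower the time needed to minimize $K$ from $O(n^3\log n)$ to $O(n^{2.69})$, using fast matrix multiplication; and (ii) show that, for independent uniform utilities, the minimal $K$ is $n/2+(1+o(1))\sqrt{n\ln n/6}$ with high probability.
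\end{abstract}

\section{INTRODUCTION}

When indivisible goods are shared among agents, a classical goal is envy-freeness \cite{Foley}: nobody should prefer someone else's bundle to her own. This goal is often out of reach, and much of the literature is about how to weaken it. One can tolerate envy that disappears when a good is removed \cite{Lipton,Budish}, or try to keep the number of envious agents small \cite{KMS,MMS}. Shams, Beynier, Bouveret and Maudet \cite{Shams}, developing an idea of Van Parijs \cite{Parijs}, proposed to submit each envy to a vote. An allocation is \emph{($K$-approval envy)-free}, or ($K$-app envy)-free, if no envy is approved by $K$ agents or more, the envious agent included. The journal version of their work \cite{ShamsJ} also treats proportionality in this way.

Suppose that we are given such an allocation. What does it tell us about ordinary envy? The main result of \cite[Proposition 4]{Shams} answers this for $K=2$: an additive instance with a ($2$-app envy)-free allocation has an envy-free one. For $K\ge3$ this implication is false \cite[Proposition 2]{Shams}, and we know of no earlier result that replaces it. We show that it is the first case of a statement that holds for every $K\geq 2$, with no assumption on the utilities.

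\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) is that the bundles of a ($K$-app envy)-free allocation can be permuted, in polynomial time and without harming anyone, so that \emph{every agent is envied by at most $K-2$ agents}. For $K=2$ this is envy-freeness. The bound is optimal for every $K$.
\item There are also $K-1$ permutations of the bundles such that each agent envies nobody in at least one of them (Proposition~\ref{prop:cover}). One of them therefore has at least $\lceil n/(K-1)\rceil$ non-envious agents, which is again optimal.
\item These two guarantees cannot in general be met together. If each agent may be envied by $K-2+t$ others, where $1\le t\le n/(K-1)$, then the number of non-envious agents that can be guaranteed is $\Theta(\sqrt{tn})$ for $K=3$ and $\Theta(t\log_{K-2}(n/t))$ for $K\ge4$ (Proposition~\ref{prop:tradeoff}).
\end{itemize}

We also improve two results of \cite{Shams} on house allocation with as many houses as agents. The optimal threshold can be computed in truly subcubic time. For independent uniform utilities we find its first two asymptotic terms. In particular the optimal ratio $K/n$ tends to $1/2$, whereas the experiments of \cite{Shams} suggested a limit near $0.6$.

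The exchange procedure behind the main result is not new. It is a form of Gale's top trading cycles \cite{SS} for preferences with ties, as developed in \cite{AM,JM,AdK}, and the facts that it harms nobody and is Pareto-optimal come from that work. Our contribution is the link between the envy that remains at the end and the votes cast at the start.

\paragraph{Outline of the paper.}
Section~\ref{sec:model} fixes the notation. The main result is proved in Section~\ref{sec:main}. Section~\ref{sec:nonenvious} deals with the number of non-envious agents and with the trade-off. Section~\ref{sec:hap} is devoted to house allocation.

\section{MODEL AND DEFINITIONS}
\label{sec:model}

An instance $I$ consists of agents $\agents=\{a_1,\dots,a_n\}$, objects $\mathcal O=\{o_1,\dots,o_m\}$, and a utility function $u_v:2^{\mathcal O}\to\mathbb R$ for each agent $v$. It is \emph{additive} if the utility of a bundle is the sum of the nonnegative utilities of its objects. This is the setting of \cite{Shams}. Our positive results do not need additivity, and all our examples are additive. In running times, comparing two utilities costs one step.

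An \emph{allocation} $\pi$ partitions $\mathcal O$ into possibly empty bundles $\pi_v$, one for each agent. A \emph{reallocation} of $\pi$ is obtained by permuting these $n$ bundles, which we regard as distinct even if several are empty. Agent $v$ \emph{envies} $w$ if $u_v(\pi_v)<u_v(\pi_w)$. She is \emph{non-envious} if she envies nobody.

\begin{definition}[Approval envy \cite{Shams}]
For bundles $B$ and $B'$, let
\[
\App(B,B')=\{z\in\agents : u_z(B)<u_z(B')\}.
\]
If $v$ envies $w$ in $\pi$, the agents of $\App(\pi_v,\pi_w)$ \emph{approve} this envy. The allocation $\pi$ is \emph{($K$-app envy)-free} if each envy in $\pi$ is approved by at most $K-1$ agents. An instance is ($K$-app envy)-free if it has such an allocation.
\end{definition}

We write $K^*(I)$ for the least $K\ge1$ such that $I$ is ($K$-app envy)-free. Thus $K^*(I)=1$ when an envy-free allocation exists, and $K^*(I)=n+1$ when every allocation contains a unanimously approved envy.

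\section{FROM $K$-APP ENVY TO FEW ENVIERS}
\label{sec:main}

A small threshold does not by itself limit the number of enviers. Suppose that each agent holds one object, which she values at $0$, and that she values all other objects at $1$. Then everybody envies everybody, yet the allocation is ($2$-app envy)-free. So bundles have to be exchanged.

The argument of \cite{Shams} for $K=2$ performs swaps while maintaining ($2$-app envy)-freeness. For larger $K$, improving exchanges can raise the threshold \cite[Proposition 3]{Shams}. In fact, care is needed already for $K=2$.

\begin{example}
Consider the boxed allocation in the following additive instance:
\[
\begin{array}{c|ccc}
 & o_1&o_2&o_3\\ \hline
a_1&\fbox{$0$}&1&2\\
a_2&1&\fbox{$1$}&0\\
a_3&1&0&\fbox{$1$}
\end{array}
\]
Only $a_1$ is envious, and nobody else approves either of her envies. A swap between $a_1$ and $a_2$ benefits $a_1$ and does not harm $a_2$. After this swap, however, $a_3$ approves the envy of $a_1$ towards $a_3$.\footnote{The swap in Lemma~1 of the arXiv version of \cite{Shams} therefore cannot be arbitrary. We do not use that lemma.} Swapping the objects of $a_1$ and $a_3$ instead gives an envy-free allocation.
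\end{example}

We will not try to preserve the threshold. We trade until no improvement is possible, and then compare the outcome directly with the initial allocation. Algorithm~\ref{alg:trade}, which follows \cite{AM,JM,AdK}, maintains a set $R$ of remaining agents. A bundle is \emph{available} if an agent of $R$ holds it. An agent of $R$ is \emph{satisfied} if she holds one of her best available bundles.

\begin{algorithm}[ht]
\caption{Trading the bundles of an allocation $\pi$}\label{alg:trade}
$\sigma\gets\pi$, $R\gets\agents$\;
\While{$R\neq\emptyset$}{
build the graph on $R$ with an arc $v\to w$ whenever $\sigma_w$ is a best available bundle for $v$\;
$C\gets$ a strongly connected component that no arc leaves\;
\eIf{all agents of $C$ are satisfied}{
$R\gets R\setminus C$ \quad(a \emph{departure})\;
}{
take a simple cycle through an unsatisfied agent of $C$, and give each agent on it the bundle of her successor \quad(a \emph{trade})\;
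}
}
\Return{$\sigma$}
\end{algorithm}

The cycle required for a trade exists: an unsatisfied agent of $C$ has an arc to another agent of $C$, and $C$ is strongly connected. A trade does not change the set of available bundles, and it makes all its participants satisfied. A satisfied agent stays satisfied, with the same utility, until she departs. Hence there are at most $n$ trades and at most $n$ departures. Each round takes time $O(n^2)$.

From now on $\sigma$ denotes the output. Let $H_s$ be the set of available bundles at the start of round $s$, so that $H_1\supseteq H_2\supseteq\cdots$, with $H_s=\emptyset$ after the last round. For an agent $v$, let $s(v)$ be the first round at whose start she is satisfied, and let $\ell(v)$ be the round in which she departs.

\begin{lemma}\label{lem:times}
For every agent $v$:
\begin{enumerate}
\item[(i)] $u_v(\sigma_v)\ge u_v(B)$ for all $B\in H_{s(v)}$;
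\item[(ii)] $\pi_v\in H_{s(v)}$;
\item[(iii)] $u_v(\sigma_v)>u_v(B)$ for all $B\in H_{\ell(v)+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
At the start of round $s(v)$, agent $v$ holds one of her best bundles in $H_{s(v)}$. Her utility does not change afterwards, which gives (i).

Claim (ii) is clear if $s(v)=1$. Otherwise $v$ is unsatisfied at the start of round $s(v)-1$. She has therefore never traded, and she still holds $\pi_v$. If that round is a trade, the available bundles stay the same. If it is a departure, $v$ is not part of it. In both cases $\pi_v\in H_{s(v)}$.

Finally, no arc leaves the component with which $v$ departs. So all her best available bundles, $\sigma_v$ among them, become unavailable in round $\ell(v)$. This gives (iii).
\end{proof}

The next lemma is the key step. The agents who envy a bundle at the end, together with its final holder, all approve \emph{one and the same} envy of the initial allocation.

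\begin{lemma}\label{lem:key}
Let $z$ be an agent, and suppose that the set $E$ of agents who envy $z$ in $\sigma$ is nonempty. Then there is $x\in E$ such that
\[
E\cup\{z\}\subseteq \App(\pi_x,\sigma_z).
\]
\end{lemma}

\begin{proof}
Choose $x\in E$ with $s(x)$ as large as possible. For every $y\in E$, Lemma~\ref{lem:times}(ii) gives $\pi_x\in H_{s(x)}\subseteq H_{s(y)}$. By Lemma~\ref{lem:times}(i),
\[
u_y(\pi_x)\le u_y(\sigma_y)<u_y(\sigma_z),
\]
so $y\in\App(\pi_x,\sigma_z)$.

Since $x$ envies $z$, Lemma~\ref{lem:times}(i) also shows that $\sigma_z\notin H_{s(x)}$. But $\sigma_z\in H_{\ell(z)}$, so $s(x)\ge\ell(z)+1$. Hence $\pi_x\in H_{\ell(z)+1}$, and Lemma~\ref{lem:times}(iii) yields $u_z(\pi_x)<u_z(\sigma_z)$.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
Let $K\ge2$, and let $\pi$ be a ($K$-app envy)-free allocation for arbitrary utilities. There is a reallocation $\sigma$ of $\pi$ in which every agent is envied by at most $K-2$ agents. Moreover, nobody is worse off in $\sigma$ than in $\pi$, and $\sigma$ is Pareto-optimal among the reallocations of $\pi$. It can be computed in time $O(n^3)$ from the values $u_v(\pi_w)$, without knowing $K$.
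\end{theorem}

\begin{proof}
Let $\sigma$ be the output of Algorithm~\ref{alg:trade}. Suppose that $z$ is envied by a nonempty set $E$, and take $x$ as in Lemma~\ref{lem:key}. As $x\in\App(\pi_x,\sigma_z)$, agent $x$ envies in $\pi$ the initial holder of $\sigma_z$. At least $|E|+1$ agents approve this envy, so $|E|+1\le K-1$.

By Lemma~\ref{lem:times}(i) and (ii), nobody is worse off. For Pareto-optimality, let $C_1,C_2,\dots$ be the components in order of departure, and let $\tau$ be a reallocation in which nobody is worse off than in $\sigma$. By Lemma~\ref{lem:times}(iii), an agent of $C_i$ receives in $\tau$ a bundle that departed with one of $C_1,\dots,C_i$. By induction on $i$, the agents of $C_i$ receive exactly the bundles that departed with $C_i$. They were satisfied when they departed, so none of them is better off in $\tau$.
\end{proof}

\begin{corollary}\label{cor:instance}
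For $K\ge2$, every ($K$-app envy)-free instance has an allocation in which each agent is envied by at most $K-2$ agents. In this allocation there are at most $(K-2)n$ ordered pairs $(v,w)$ such that $v$ envies $w$.
\end{corollary}

For $K=2$ this is Proposition~4 of \cite{Shams}. The bound $K-2$ cannot be lowered, even if bundles may be broken up. The following proposition shows this, and will be used again in the next section.

\begin{proposition}\label{prop:groups}
For all $2\le K\le n$ there is a ($K$-app envy)-free additive instance with $n$ agents such that, in every allocation, some agent is envied by at least $K-2$ agents, and at most $\lceil n/(K-1)\rceil$ agents are non-envious.
\end{proposition}

\begin{proof}
Split the agents into $\lceil n/(K-1)\rceil$ groups of size at most $K-1$, the first of size exactly $K-1$. There is one object per group, worth $1$ to its members and $0$ to the other agents. If each object goes to a member of its group, then all the approvers of an envy belong to one group. So this allocation is ($K$-app envy)-free. In any allocation, an agent who does not hold the object of her group envies its holder. Both claims follow.
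\end{proof}

\section{THE NUMBER OF NON-ENVIOUS AGENTS}
\label{sec:nonenvious}

Theorem~\ref{thm:main} limits the envy that each agent attracts. We now ask how many agents can be relieved of envy altogether.

Throughout this section $d=K-2$. Let $\pi$ be ($K$-app envy)-free, and let $\sigma$ be given by Theorem~\ref{thm:main}. For each agent $v$ who is envious in $\sigma$, choose as her \emph{parent} an agent who holds one of $v$'s best bundles in $\sigma$. Each agent envies her parent, and $\sigma$ has no envy cycle since it is Pareto-optimal among reallocations. We thus obtain a rooted forest on $\agents$. Its roots are the non-envious agents, and each agent has at most $d$ children.

Let $v_0,\dots,v_k$ be a path in which $v_{i+1}$ is the parent of $v_i$. To \emph{shift} it is to give $\sigma_{v_{i+1}}$ to $v_i$ for each $i<k$, and $\sigma_{v_0}$ to the top agent $v_k$. This makes $v_0,\dots,v_{k-1}$ non-envious, and only $v_k$ can be worse off. Vertex-disjoint paths can be shifted simultaneously.

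\begin{proposition}\label{prop:cover}
Let $K\ge2$, and let $\pi$ be a ($K$-app envy)-free allocation for arbitrary utilities. There are $K-1$ reallocations of $\pi$ such that every agent is non-envious in at least one of them. In particular, one of them has at least $\lceil n/(K-1)\rceil$ non-envious agents.
\end{proposition}

\begin{proof}
Give the children of each agent distinct labels in $\{1,\dots,d\}$. For a fixed label, the arcs from the agents with this label to their parents form vertex-disjoint paths. Shifting these paths makes all agents with this label non-envious. This gives $d$ reallocations, and the roots are non-envious in $\sigma$ itself.
\end{proof}

By Proposition~\ref{prop:groups}, the bound $\lceil n/(K-1)\rceil$ is optimal. However, the agents at the tops of the shifted paths may all come to envy the same bundle. To control this, we shift only a few long paths, taken from the standard long-path decomposition of a forest (see for instance \cite{BF}).

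\begin{lemma}\label{lem:shift}
Let $K\ge3$, let $\pi$ be ($K$-app envy)-free, and let $t\ge1$ be an integer. There is a reallocation in which at most $t$ agents are worse off than in $\pi$, each agent is envied by at most $d+t$ agents, and the number $F$ of non-envious agents satisfies
\begin{equation}\label{eq:F}
n\le (d+1)\,F\sum_{i=0}^{\lfloor F/t\rfloor}d^{\,i}.
\end{equation}
\end{lemma}

\begin{proof}
The \emph{height} of an agent is the largest number of arcs on a path between her and a leaf of her subtree. Link each non-leaf to one of her children of largest height. This partitions the forest into paths. Each path contains exactly one leaf, and its length is the height of its top agent. Select the $t$ longest paths, or all of them if there are fewer than $t$, and shift them.

At most $t$ agents are worse off than in $\sigma$, and hence at most $t$ are worse off than in $\pi$. Any agent who is not worse off than in $\sigma$, and who now envies a bundle, already envied that bundle in $\sigma$. So each agent is envied by at most $d+t$ agents.

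Let $M$ be the total length of the selected paths, and $r$ the number of roots. The shifts make $M$ agents non-envious, so $F\ge M$. Also $F\ge r$, because in each tree either the root keeps her bundle or one of her children becomes non-envious.

Let $P$ be the set of non-leaves on the selected paths, so that $|P|=M$. If the top agent of a selected path has a parent, then the path of that parent is strictly longer, and is selected too. Thus $P$ is closed under taking parents. Let $Q$ consist of the roots and of the children of members of $P$. Then $P\subseteq Q$ and
\[
|Q|\le r+dM\le(d+1)F.
\]
An unselected path has length at most $h=\lfloor M/t\rfloor$, so every agent outside $P$ has height at most $h$. Every agent outside $P$ lies in the subtree of a member of $Q\setminus P$, and such a subtree has at most $\sum_{i=0}^h d^{\,i}$ agents. Hence $n\le|Q|\sum_{i=0}^h d^{\,i}$, and \eqref{eq:F} follows from $h\le\lfloor F/t\rfloor$.
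\end{proof}

This simple strategy turns out to be optimal in the worst case, up to a constant factor.

\begin{definition}[Trade-off function]
Let $f(n,K,t)$ be the largest integer $F$ such that every ($K$-app envy)-free instance with $n$ agents has an allocation in which each agent is envied by at most $K-2+t$ agents and at least $F$ agents are non-envious.
\end{definition}

\begin{proposition}\label{prop:tradeoff}
Let $3\le K\le n$, and let $t\ge1$ be an integer. If $t\ge n/(K-1)$, then $f(n,K,t)=\lceil n/(K-1)\rceil$. If $t\le n/(K-1)$, then
\[
\frac{\Phi}{5}\le f(n,K,t)\le7\Phi,
\qquad\text{where }\ 
\Phi=\begin{cases}\sqrt{tn}&\text{if }K=3,\\ t\log_{K-2}(n/t)&\text{if }K\ge4.\end{cases}
\]
The lower bounds hold for arbitrary utilities, and the upper bounds hold already for additive ones.
\end{proposition}

\begin{proof}
\emph{Lower bounds.} Take $F$ from Lemma~\ref{lem:shift}. If $F<t$, then \eqref{eq:F} reads $n\le(d+1)F$. So $F\ge\min\{t,n/(d+1)\}$ in all cases. With Proposition~\ref{prop:groups}, this settles the case $t\ge n/(d+1)$.

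Assume from now on that $t\le n/(d+1)$. Then $x=F/t\ge1$ and $\Phi\ge t\ge1$. If $d=1$, inequality \eqref{eq:F} gives $n/t\le2x(x+1)\le4x^2$, so $F\ge\Phi/2$. If $d\ge2$, it gives
\[
n/t\le(d+1)\cdot x\cdot2d^{\,x}\le d^{\,2}\cdot d^{\,x}\cdot d^{\,x+1}\le d^{\,5x},
\]
so $F\ge\Phi/5$.

\emph{Upper bound.} If $n<2(d+1)$, Proposition~\ref{prop:groups} gives $f\le2$. Otherwise, form two disjoint groups $G_1,G_2$ of $d+1$ agents each, with leaders $b_1\in G_1$ and $b_2\in G_2$. Arrange the other agents in a forest $T$, filled level by level, with room for $r$ roots and for $d$ children per agent. We take $r=\lceil\sqrt{tn}\,\rceil$ if $d=1$, and $r=t$ if $d\ge2$. The roots are on level $0$. Let $h$ be the last level, with $h=0$ if $T$ is empty.

There is one object $o_v$ for each agent $v$, and it is \emph{special} if $v\in G_1\cup G_2$. Utilities are additive. Special objects are worth $1$ and the others $0$, with these exceptions:
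\begin{itemize}
\item for $g=1,2$, the members of $G_g$ value $o_{b_g}$ at $n$;
\item an agent $v$ of $T$ values $o_v$ at $1$, and the object of her parent, if she has one, at $n$.
\end{itemize}
Suppose that each $v$ receives $o_v$. A member of $G_g$ can envy only $b_g$, and only $G_g$ approves. An agent of $T$ can envy only her parent $p$, and only $p$ and the children of $p$ can approve. Each envy has at most $d+1$ approvers, so the instance is ($K$-app envy)-free.

Now take any allocation in which each agent is envied by at most $d+t$ agents. An agent who values an object at $n$ and does not hold it envies its holder, since all other objects together are worth at most $n-1$ to her.

Let $D$ be the set of agents $v$ of $T$ who hold neither $o_v$ nor the object of their parent. Let $Z$ be the set of agents of $D\cup G_1\cup G_2$ who hold no special object. There are only $|G_1\cup G_2|$ special objects, so $|Z|\ge|D|$. The agents of $Z$ have utility $0$. Hence the holder of $o_{b_g}$ is envied by all of $Z\setminus G_g$, and also by at least $d$ members of $G_g$. It follows that $|Z\setminus G_g|\le t$ for $g=1,2$, and so
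\[
|D|\le|Z|\le2t.
\]

Call an agent of $T$ \emph{lucky} if she holds the object of her parent. The nearest ancestor of a lucky agent who is not herself lucky belongs to $D$, since her object is held by one of her children. Each agent has at most one lucky child, so distinct lucky agents on the same level lead to distinct members of $D$. There are therefore at most $2th$ lucky agents. A non-envious agent of $T$ is lucky or is a root, and each group $G_g$ has at most one non-envious member. Altogether, at most $2+r+2th$ agents are non-envious.

If $d=1$, then $hr\le n$, so $h\le\sqrt{n/t}$ and $2+r+2th\le3+3\Phi\le7\Phi$. If $d\ge2$, then $td^{\,h-1}\le n$, so $th\le t+\Phi$ and $2+r+2th\le2+3t+2\Phi\le7\Phi$.
\end{proof}

The upper-bound argument also applies with $t=0$ and $r=1$. For $K\geq3$, insisting on the bound $K-2$ of Theorem~\ref{thm:main} may thus leave at most three non-envious agents, however large $n$ is.

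\section{HOUSE ALLOCATION}
\label{sec:hap}

In the House Allocation Problem (HAP) there are $n$ objects, called houses, and each agent must receive exactly one. In this section allocations, and the value $K^*(I)$, are understood with this restriction. Reallocations respect it, so Theorem~\ref{thm:main} and Corollary~\ref{cor:instance} apply. As in \cite{Shams}, $u(i,j)$ is the utility of $a_i$ for $o_j$, and $\cnt(j,j')$ is the number of agents who strictly prefer $o_{j'}$ to $o_j$.

We first show that the bound $(K-2)n$ on the number of envious pairs is asymptotically optimal in this setting. The same example shows that the direction of envy in Theorem~\ref{thm:main} cannot be reversed: the number of agents whom one agent envies is not bounded in terms of $K$.

\begin{proposition}
For $K\ge3$ and $s\ge1$ there is a ($K$-app envy)-free HAP instance with $n=s(s+K-1)$ agents such that, in every allocation, at least $(K-2)s$ agents each envy at least $s$ agents. For fixed $K$ and $s\to\infty$, this makes at least $(1-o(1))(K-2)n$ envious pairs.
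\end{proposition}

\begin{proof}
There are $s$ central agents, and $s$ groups made of $s$ owners and $K-2$ claimants each. Every agent starts with one house, and utilities are $0$ or $1$. A central agent likes the houses of all central agents. An owner likes these houses and her own. A claimant likes the houses of the owners in her group.

Initially only claimants are envious. The house of an owner is liked by exactly $K-1$ agents, so the initial allocation is ($K$-app envy)-free. Nobody likes the $(K-2)s$ houses of the claimants, and everybody likes at least $s$ houses. Whoever receives the house of a claimant therefore envies at least $s$ agents.
\end{proof}

\subsection{Computing the optimal threshold}

The algorithm of \cite[Proposition 9]{Shams} finds an allocation attaining $K^*(I)$ in time $O(n^3\log n)$, by a binary search over matching problems. We keep this scheme, and observe that its costly steps are two known matrix products.

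Let $\omega$ be the exponent of matrix multiplication, so that $\omega<2.376$ \cite{CW}. For $n\times n$ matrices $X,Y$ over a totally ordered set, each of the following can be computed in time $n^{(3+\omega)/2+o(1)}$:
\begin{itemize}
\item the dominance product, with entries $|\{k:X_{ik}\le Y_{kj}\}|$ \cite{Mat};
\item the $(\max,\min)$-product, with entries $\max_k\min\{X_{ik},Y_{kj}\}$ \cite{DP} (see \cite{Uz} for a recent improvement).
\end{itemize}

\begin{proposition}\label{prop:fast}
For every HAP instance $I$, the value $K^*(I)$ and an allocation attaining it can be computed in time $n^{(3+\omega)/2+o(1)}$, and hence in time $O(n^{2.69})$.
\end{proposition}

\begin{proof}
Since $\cnt(j,j')=n-|\{i:u(i,j')\le u(i,j)\}|$, one dominance product gives all the numbers $\cnt(j,j')$.

Fix $K$. Call $(a_i,o_j)$ \emph{admissible} if no $j'$ satisfies both $u(i,j')>u(i,j)$ and $\cnt(j,j')\ge K$. All houses are allocated, so the ($K$-app envy)-free allocations are exactly the perfect matchings made of admissible pairs. Put $X_{ij'}=u(i,j')$. Put $Y_{j'j}=+\infty$ if $\cnt(j,j')\ge K$, and $Y_{j'j}=-\infty$ otherwise. Entry $(i,j)$ of their $(\max,\min)$-product is
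\[
\max\{u(i,j'):\cnt(j,j')\ge K\},
\]
with $\max\emptyset=-\infty$. The pair $(a_i,o_j)$ is admissible if and only if this entry is at most $u(i,j)$. A maximum matching is then found in time $O(n^{5/2})$ \cite{HK}, and $5/2\le(3+\omega)/2$. A binary search over $K\in\{1,\dots,n+1\}$ repeats this $O(\log n)$ times.
\end{proof}

The next result explains why matrix multiplication appears.

\begin{proposition}\label{prop:triangle}
Detecting a triangle in a simple graph with $\nu$ vertices reduces in time $O(\nu^2)$ to deciding whether a HAP instance with $4\nu+1$ agents and utilities in $\{0,1,2\}$ is ($(\nu+2)$-app envy)-free.
\end{proposition}

\begin{proof}
Create agents $x_v,y_v,z_v,c_v$ for each vertex $v$, and one more agent $w$. For each agent there is a house with the same name. All utilities are $0$ except the following:
\begin{itemize}
\item agent $x_v$ values houses $x_v$ and $w$ at $1$, and house $y_{v'}$ at $2$ for each neighbour $v'$ of $v$;
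\item every agent who is not of the form $x_v$ values the house with her name, and house $w$, at $2$;
\item agent $c_v$ values house $y_{v'}$ at $1$ for each non-neighbour $v'$ of $v$;
\item agent $z_v$ values house $y_{v'}$ at $1$ for each neighbour $v'$ of $v$, and house $x_{v'}$ at $1$ for each non-neighbour $v'$ of $v$.
\end{itemize}
Here $v$ counts as a non-neighbour of itself.

All agents except $x_v$ strictly prefer house $w$ to house $x_v$, and there are $4\nu\ge\nu+2$ of them. So a ($(\nu+2)$-app envy)-free allocation must give house $x_v$ to agent $x_v$. She then envies exactly the holders of the houses $y_{v'}$ with $v'$ adjacent to $v$. The approvers of such an envy are agent $y_{v'}$, exactly one of $x_q,c_q$ for each vertex $q$, and the agents $z_q$ with $q$ adjacent to both $v$ and $v'$. Their number is $\nu+1$ plus the number of triangles containing the edge $vv'$.

Hence, if the graph has a triangle, no allocation is ($(\nu+2)$-app envy)-free. If it has none, give each agent the house with her name. Only the agents $x_v$ can be envious, and each envy has $\nu+1$ approvers.
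\end{proof}

A truly subcubic combinatorial algorithm for triangle detection would yield one for Boolean matrix multiplication \cite{VWW}. By Proposition~\ref{prop:triangle}, so would a truly subcubic combinatorial algorithm for $K^*$.

\subsection{Uniformly distributed preferences}

Suppose that the $u(i,j)$ are independent and uniform on $[0,1]$. Proposition~8 of \cite{Shams} shows that $K^*\le n$ with high probability (w.h.p.), that is, with probability tending to $1$ as $n\to\infty$. We locate $K^*$ much more precisely. Put
\[
\beta=\sqrt{\frac{n\ln n}{6}}.
\]
We use three standard tail bounds.
\begin{itemize}
\item[(T1)] A sum of at most $n$ independent $[0,1]$-valued variables exceeds its mean by $x>0$ or more with probability at most $e^{-2x^2/n}$. The same holds below the mean (Hoeffding's inequality, see \cite[Chapter 4]{MU}).
\item[(T2)] A binomial variable $X$ satisfies $\Pr(X\ge x)\le2^{-x}$ whenever $x\ge6\,\mathbb E X$ \cite[Chapter 4]{MU}.
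\item[(T3)] If $S$ is a sum of $n$ independent uniform variables on $[0,1]$ and $\lambda>0$ is fixed, then
\[
\Pr(S\ge n/2+\lambda\beta)=\Pr(S\le n/2-\lambda\beta)=n^{-\lambda^2+o(1)}.
\]
This follows from Cram\'er's theorem \cite[Section XVI.7]{Feller}, as $\beta$ equals $\sqrt{2\ln n}$ standard deviations of $S$.
\end{itemize}

\begin{proposition}\label{prop:random}
Fix $\varepsilon\in(0,1)$. For a HAP instance with independent uniform utilities, w.h.p.
\[
\frac n2+(1-\varepsilon)\beta\ \le\ K^*\ \le\ \frac n2+(1+\varepsilon)\beta .
\]
\end{proposition}

\begin{proof}
We identify houses with their indices, assume that $n$ is large, and ignore ties, which have probability $0$. Let $S_j=\sum_iu(i,j)$. Given column $j$ of the matrix $u$, the numbers $\cnt(j,j')$ for $j'\ne j$ are independent. Each of them is a sum of $n$ independent indicators, with total mean $n-S_j$. Put $c=\varepsilon^2/48$, so that the bound in (T1) equals $n^{-c}$ for $x=\varepsilon\beta/4$.

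\medskip\noindent\emph{Lower bound.} Let $k=n/2+(1-\varepsilon)\beta$, and fix an integer $r>2/c$. Call house $j$ \emph{poor} if $S_j\le n/2-(1-\varepsilon/2)\beta$. Let $Z$ be the set of houses that are among the $r$ favourites of no agent.

We first show that w.h.p.\ $Z$ contains a poor house. We have $\mathbb E|Z|=n(1-r/n)^n\sim e^{-r}n$. The events $j\in Z$ are pairwise negatively correlated, because
\[
\frac{(n-r)(n-r-1)}{n(n-1)}\le\Bigl(1-\frac rn\Bigr)^2 .
\]
By Chebyshev's inequality, w.h.p.\ $|Z|\ge e^{-r}n/2$. Condition on the $r$ favourites of every agent and on their values. The other utilities are then independent, and those of $a_i$ are uniform on an interval $[0,\theta_i]$ with $\theta_i\le1$. So the houses of $Z$ are poor independently of each other, each with probability at least $n^{-(1-\varepsilon/2)^2+o(1)}$ by (T3). As $(1-\varepsilon/2)^2<1$, w.h.p.\ one of them is poor.

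Now return to the unconditioned distribution. Fix $i$ and $j$, and condition on row $i$ and column $j$ of $u$. Suppose that $j$ is poor and is not among the $r$ favourites of $a_i$. For each of these favourites $j'$, the number of agents other than $a_i$ who prefer $j'$ to $j$ has mean at least $n-S_j-1\ge k+\varepsilon\beta/4$. These $r$ numbers are independent. By (T1), the probability that $\cnt(j,j')\le k$ for all $r$ favourites is at most $n^{-cr}$. Since $n^{2-cr}\to0$, w.h.p.\ this happens for no pair $(i,j)$.

Thus w.h.p.\ there is a poor house $j\in Z$, and whoever receives it envies the holder of a house $j'$ with $\cnt(j,j')>k$. This gives $K^*>k$.

\medskip\noindent\emph{Upper bound.} Now let $r=\lceil\ln^2n\rceil$. The value $K^*$ depends only on the rankings of the agents, which we generate in two stages. First draw a uniform matrix $u$, and write $\cnt^0$ for its pairwise counts. Then let each agent draw a \emph{list} of $r$ houses, uniformly and independently with repetition, and move these houses to the top of her ranking in order of first appearance. The final rankings are independent, and they are uniform by symmetry. We write $\cnt$ for their counts. By (T2), w.h.p.\ no house is on more than $6r$ lists, and then
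\begin{equation}\label{eq:lists}
\cnt(j,j')\le\cnt^0(j,j')+6r\qquad\text{for all } j\ne j'.
\end{equation}

Say that distinct houses $j,j'$ \emph{conflict} if $|\cnt^0(j,j')-n/2|>(1+3\varepsilon/4)\beta$. This relation is symmetric and does not depend on the lists. By (T3), w.h.p.\ $|S_j-n/2|\le(1+\varepsilon/2)\beta$ for all $j$. Given a column $j$ with this property, the other houses conflict with $j$ independently, each with probability at most $2n^{-c}$ by (T1). By (T2), w.h.p.\ each house conflicts with at most $\Delta=12n^{1-c}$ others. Fix a matrix $u$ for which this holds.

Join an agent to house $j$ if $j$ occurs in her list at a position preceded by no house that conflicts with $j$. If she receives $j$, she envies only holders of houses that come earlier in her list. So if this bipartite graph has a perfect matching and \eqref{eq:lists} holds, then
\[
K^*\le n/2+(1+3\varepsilon/4)\beta+6r+1\le n/2+(1+\varepsilon)\beta .
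\]

It remains to show that a perfect matching exists w.h.p. We use the usual union bound over violations of Hall's condition \cite{ER}. If there is no perfect matching, there are a set $A$ of agents and a set $B$ of houses, with $|A|+|B|=n+1$, that are joined by no edge. For given $A$ and $B$ this has probability $q^{|A|}$, where $q=q(B)$ is the probability that one agent has no neighbour in $B$. Let $b=|B|$.

Suppose that $b>n/2$. Whatever the earlier entries of a list are, the next one lies in $B$ and conflicts with none of them with probability at least $(b-r\Delta)/n\ge1/3$. So $q\le(2/3)^r$. There are at most $n^{2\alpha}$ pairs $(A,B)$ with $|A|=\alpha$, and the total contribution of this case is at most
\[
\sum_{\alpha\ge1}\bigl(n^2(2/3)^r\bigr)^\alpha=o(1).
\]

Suppose that $b\le n/2$, so that $|A|\ge n/2$. A list meets $B$ with probability at least $1-e^{-rb/n}$. Condition on the position and the value $j$ of its first entry in $B$. The earlier entries are then uniform outside $B$, so one of them conflicts with $j$ with probability at most $\eta=2r\Delta/n=o(1)$. Hence
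\[
1-q\ge(1-\eta)(1-e^{-rb/n}).
\]
If $b\le5n/r$, we use $1-e^{-x}\ge x/6$ on $[0,5]$ to get $1-q\ge rb/(12n)$, and thus $q^{|A|}\le e^{-rb/24}$. There are at most $n^{2b}$ pairs with $|B|=b$, so these pairs contribute at most $\sum_{b\ge1}(n^2e^{-r/24})^b=o(1)$. If $b>5n/r$, then $q\le\eta+e^{-5}\le1/100$, and these pairs contribute at most $4^n10^{-n}=o(1)$. This completes the proof.
\end{proof}

\begin{corollary}
In the HAP with independent uniform utilities, $K^*/n$ tends to $1/2$ in probability. Nevertheless, w.h.p.\ every allocation contains an envy approved by a strict majority of the agents.
\end{corollary}

The convergence is slow. For $n=100$, the largest size in the experiments of \cite{Shams}, we have $1/2+\beta/n\approx0.59$. This is close to the value $0.6$ observed there.

\section{CONCLUSION}

We have shown that every approval threshold $K\ge2$ carries guarantees about ordinary envy. Exchanging bundles is enough to obtain at most $K-2$ enviers per agent, or at least $\lceil n/(K-1)\rceil$ non-envious agents. Both bounds are optimal, and both reduce to the result of Shams et al.\ when $K=2$. For house allocation we have given a truly subcubic algorithm, and found the first two asymptotic terms of the optimal threshold under uniform utilities.

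Two questions remain open. Our algorithm has exponent $(3+\omega)/2$, while triangles can be detected with exponent $\omega$, and we do not know whether this gap can be closed. It would also be interesting to extend Proposition~\ref{prop:random} to correlated preferences, and to instances with more objects than agents.

\end{document}
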